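# Causal Invariance Learning from Two Observations per Environment: Minimax Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Under additive interventions, the direct causal effects of $p$ covariates on an outcome can be learned from heterogeneous environments despite hidden confounding. Wang, Hu, Bühlmann and Guo (2024) proved that their NegDRO method attains error of order $(p/n)^{1/4}$. Their theorem requires $n\gtrsim p$ observations in every environment and a matrix dominance condition. We determine the minimax rate in their model for any number $m$ of environments, and attain it in polynomial time with as few as two observations per environment. The rate is

$$\sqrt{p/\Lambda}+\sqrt{pm}/\Lambda,$$

without logarithmic factors, where $\Lambda$ measures the heterogeneity accumulated over all observations. The quantity $\Lambda$ is positive exactly when the risk-invariant prediction model is unique, which is strictly weaker than dominance. The algorithm finds a direction along which the second derivative of the variance of risks is a strongly convex quadratic, and minimizes that quadratic. With constant heterogeneity per observation, order $p$ environments of two observations suffice. We also prove that the rank condition behind Causal Dantzig would require order $p^2$ such environments.

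## 1 Introduction

Causal invariance learning looks for a prediction rule whose behavior is stable across environments (Peters et al., 2016). Most of its theory assumes that each environment is large enough to be studied on its own. Data often have the opposite shape, with many environments and very few records in each.

**Example 1.** A retailer has two independent records of sales and of $p$ advertising metrics in each of $m$ markets. Unobserved demand affects both sales and the metrics. In an unknown half of the markets, a bidding system adds noise to the metrics. The markets are heterogeneous enough to identify the causal effects, but no market has enough data to estimate its own covariance matrix.

We show that, in this example, the causal effects can be estimated in polynomial time at the rate $\sqrt{p/m}$. This is the rate of least squares in an unconfounded regression of the same size.

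### 1.1 Problem Formulation and Gaps

In environment $e\in[m]$, let $Y^e=\beta^{*\top}X^e+\varepsilon^e$ and $\Sigma_e=\mathbb E[X^eX^{e\top}]$. Wang et al. (2024) work under additive interventions and assume the *dominance condition*

$$\sum_{e=1}^m\Big(w_e-\frac1m\Big)\Sigma_e\succeq\lambda I\quad\text{for some probability vector }w\text{ and some }\lambda>0.\tag{1}$$

Their main results (Theorems 4 and 5) give a benign landscape for NegDRO and the following guarantee. Suppose that the data are sub-Gaussian, the iterates stay bounded, and every environment has $n\gtrsim(1\vee\lambda^{-2})(p+t)$ observations. After $T$ iterations with regularization parameter $\gamma$, with probability at least $1-2m\exp(-t)$,

$$\|\hat b-\beta^*\|\lesssim\frac1{\lambda(1+\gamma m)}+T^{-1/4}+\Big(\frac{p+t}{n\lambda^2}\Big)^{1/4}.\tag{2}$$

The constant in the middle term depends on the problem. They ask whether the exponents of $n$ and $T$ can be improved.

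For a fixed number of large environments, Causal Dantzig already has a root-$n$ rate (Rothenhäusler et al., 2019). Two broader questions remain.

- **(Q1) Statistical limits.** What is the best accuracy as a joint function of the dimension, the number and sizes of the environments, and their heterogeneity?
- **(Q2) Computation.** Can it be attained in polynomial time, assuming only that risk invariance identifies $\beta^*$?

### 1.2 Results and Contributions

Let environment $e$ have $2n_e\ge2$ observations. Put $N=\sum_en_e$ and $\bar\Sigma=N^{-1}\sum_en_e\Sigma_e$, and define the *total heterogeneity*

$$\Lambda=\min_{\|u\|=1}\sum_{e=1}^mn_e\big\{u^\top(\Sigma_e-\bar\Sigma)u\big\}^2.\tag{3}$$

1. **Upper bound.** If $\Lambda\gtrsim\sqrt{p(m+p)}$, our estimator has error $O(\sqrt{p/\Lambda}+\sqrt{pm}/\Lambda)$. Neither condition (1) nor a large environment is needed (Theorems 1 and 2).
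2. **Computation.** From any starting point, the algorithm stops after $O(\kappa\log\kappa)$ rounds with high probability, where $\kappa=N/\Lambda$. It then solves one linear system. There is no remaining optimization error and no regularization bias (Theorem 2).
3. **Optimality.** Both terms of the rate are necessary, even under (1). With one observation per environment, consistent estimation is impossible (Theorem 3).
4. **Separation from gradient matching.** Our rate cannot follow from the rank condition of Causal Dantzig. With two observations per environment, that condition requires order $p^2$ environments, while ours requires order $p$ (Theorem 4).

For instance, suppose that the environments have equal sizes and that (1) holds with $\max_ew_e\lesssim1/m$, as in Example 1. Then $\Lambda\gtrsim N\lambda^2$, and (2) is replaced by

$$\|\hat\beta-\beta^*\|\lesssim\frac1\lambda\sqrt{\frac p{nm}}\,\Big(1+\frac1{\lambda\sqrt n}\Big).$$

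After a final projection, our bound is also at most a constant times the square of the last term of (2) whenever (2) applies (Proposition 3). These improvements come from a new estimator. We make no claim about faster rates for NegDRO itself.

### 1.3 Related Literature

**Additive interventions.** Causal Dantzig matches risk gradients across environments (Rothenhäusler et al., 2019). Long et al. (2023) express it as a generalized method of moments, relate it to Lewbel (2012), and prove asymptotic normality for a fixed set of moments. We use the same gradient identity. The NP-hardness result of Gu et al. (2025) concerns a different model, which does not assume additive interventions.

**Many weak instruments.** Pairing independent observations to remove bias is the idea of split-sample and jackknife instrumental variables (Angrist and Krueger, 1995; Angrist et al., 1999). In fixed dimension, it is known that instrument strength must be compared with the square root of the number of instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Schur et al. (2026) use cross-fold moments for many small environments, with mean shifts and a fixed number of covariates. Our problem has about $mp$ moment equations and growing $p$, yet our rate has the form one would expect from only $m$ instruments. A similar two-term rate occurs in singular subspace estimation (Cai and Zhang, 2018).

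**Risk invariance and degenerate equations.** The variance of risks is the V-REx penalty of Krueger et al. (2021). Eastwood et al. (2022) study causal recovery through the associated quadratic equations. Such equations can lead to $n^{-1/4}$ rates (Dovonon and Renault, 2013). Differentiating a degenerate equation is an established remedy in econometrics (Lee and Liao, 2018) and in numerical algebra (Leykin et al., 2006). Our contribution is to show that one efficiently computable direction of differentiation suffices, and that selecting it from the data costs nothing in the rate.

**Nonconvex optimization.** Randomly signed negative-curvature steps are a known device; see Li and Wright (2023). We tilt the sign probabilities to suit a homogeneous objective on the sphere.

### 1.4 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. For arrays indexed by environments, define

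$$\langle x_e,y_e\rangle_{\mathcal E}=\sum_en_e(x_e-\bar x)(y_e-\bar y),\qquad\bar x=N^{-1}\sum_en_ex_e.$$

The user chooses an integer $d\ge p$, which sets the confidence level. Put

$$\ell=1+\log(1+m/d),\qquad\rho=\sqrt{d(m+d)}.$$

We often use $d\ell^4\le C\rho$.

### 1.5 Organization

Section 2 treats the model and identification. Section 3 gives the landscape result and the algorithm. Section 4 gives the lower bounds. All proofs are in the appendices.

## 2 Additive Interventions and Causal Identification

### 2.1 Additive Interventions

We use the model of Wang et al. (2024):

$$\begin{pmatrix}Y^e\\X^e\end{pmatrix}=\begin{pmatrix}0&\beta^{*\top}\\B_{YX}&B_{XX}\end{pmatrix}\begin{pmatrix}Y^e\\X^e\end{pmatrix}+\begin{pmatrix}\varepsilon^e\\\varepsilon_X^e\end{pmatrix},\qquad\begin{pmatrix}\varepsilon^e\\\varepsilon_X^e\end{pmatrix}\overset d=\eta+\begin{pmatrix}0\\\delta^e\end{pmatrix}.\tag{4}$$

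The graph is acyclic, the law of $\eta$ is common to all environments, and $\mathbb E[\eta\delta^{e\top}]=0$. The coordinates of $\eta$ may be correlated, so hidden confounding is allowed.

**Lemma 1.** *Under (4), $\sigma^2=\mathbb E[(\varepsilon^e)^2]$ and $\omega=\mathbb E[X^e\varepsilon^e]$ do not depend on $e$. Conversely, square-integrable laws of $(X^e,Y^e)$ have a representation (4) if $\varepsilon^e=Y^e-\beta^{*\top}X^e$ has a common law with $\sigma^2>0$ and $\mathbb E[X^e\varepsilon^e]$ does not depend on $e$.*

**Condition 1.** All observations are independent, and environment $e$ supplies $2n_e\ge2$ copies of $(X^e,Y^e)$. The vector $Z^e=(X^e,\varepsilon^e)$ satisfies $\mathbb E\exp\{(z^\top Z^e)^2\}\le2$ for every unit vector $z$.

The tail bound is a normalized sub-Gaussian assumption. It is obtained by dividing all data by a known upper bound on the sub-Gaussian norm, which leaves $\beta^*$ unchanged. It implies $\mathbb E[Z^eZ^{e\top}]\preceq I$, and hence $\Lambda\le N$.

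### 2.2 Causal Identification Condition

By Lemma 1, the risk $R_e(b)=\mathbb E(Y^e-b^\top X^e)^2$ equals

$$\sigma^2-2\omega^\top(b-\beta^*)+(b-\beta^*)^\top\Sigma_e(b-\beta^*).$$

The variance of risks is therefore a translated quartic form:

$$V(b):=\langle R_e(b),R_e(b)\rangle_{\mathcal E}=F(b-\beta^*),\qquad F(u):=\langle u^\top\Sigma_eu,u^\top\Sigma_eu\rangle_{\mathcal E}.\tag{5}$$

The minimum of $F$ on the unit sphere is $\Lambda$.

**Proposition 1.** *Under (4):*

*(a) $\Lambda>0$ if and only if $\beta^*$ is the only $b$ with equal risks in all environments.*

*(b) Condition (1) implies*

$$\Lambda\ge\frac{\lambda^2}{\sum_e(w_e-1/m)^2/n_e}\ge\lambda^2\min_en_e.$$

*(c) There are models with $\Lambda>0$ in which (1) fails.*

## 3 Computationally Efficient Learning from Small Environments

### 3.1 Benign Landscape after Differentiation

The function $V$ is flat to third order at $\beta^*$, so its minimizer is sensitive to noise. We differentiate it twice in a direction $u$. Put $g_e=\frac12\nabla R_e$ and $H(u)=\frac14\nabla^2F(u)$. Expanding (5) gives

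$$\begin{aligned}\tfrac14\partial_u^2V(b)&=\langle u^\top\Sigma_eu,R_e(b)\rangle_{\mathcal E}+2\langle u^\top g_e(b),u^\top g_e(b)\rangle_{\mathcal E}\\&=(b-\beta^*)^\top H(u)(b-\beta^*).\end{aligned}\tag{6}$$

The first term combines risks with weights of both signs, as NegDRO does. In general $H(u)$ is indefinite, but a local search finds a direction for which it is positive definite.

**Proposition 2.** *Every local minimizer $u$ of $F$ on the unit sphere satisfies $H(u)\succeq F(u)I\succeq\Lambda I$.*

To estimate (6), split each environment into two folds of size $n_e$. For fold $k\in\{1,2\}$, let $\hat\Sigma_e^k$ be the empirical second-moment matrix and $\hat R_e^k$ the empirical risk, and put $\hat g_e^k=\frac12\nabla\hat R_e^k$. Superscripts $1$ and $2$ on empirical quantities always denote folds.

Set $\tau=C_0\ell$, where $C_0$ is a sufficiently large absolute constant. For a unit vector $u$, let $\chi_e^k=\mathbf 1\{u^\top\hat\Sigma_e^ku\le\tau\}$ and define

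$$\begin{aligned}\hat F(u)&=\langle\chi_e^1u^\top\hat\Sigma_e^1u,\ \chi_e^2u^\top\hat\Sigma_e^2u\rangle_{\mathcal E},\\\hat P_u(b)&=\tfrac12\langle\chi_e^1u^\top\hat\Sigma_e^1u,\ \hat R_e^2(b)\rangle_{\mathcal E}+\tfrac12\langle\hat R_e^1(b),\ \chi_e^2u^\top\hat\Sigma_e^2u\rangle_{\mathcal E},\\\hat D_u(b)&=\langle\chi_e^1u^\top\hat g_e^1(b),\ \chi_e^2u^\top\hat g_e^2(b)\rangle_{\mathcal E}.\end{aligned}$$

The indicators prevent a direction aligned with one observation from dominating these sums. Both $\hat P_u$ and $\hat D_u$ are quadratic in $b$. Put

$$\hat H(u)=\tfrac12\nabla_b^2(\hat P_u+2\hat D_u),\qquad\hat Q_u=\hat P_u+3\hat D_u.$$

The extra copy of $\hat D_u$ in $\hat Q_u$ absorbs noise in strongly heterogeneous directions. We call a unit vector $u$ **certified** if $\hat H(u)\succeq\frac12\hat F(u)I$. This can be checked from the data.

**Theorem 1 (Landscape).** *There is an absolute constant $C_1$ with the following property. Assume (4), Condition 1 and $\Lambda\ge C_1\sqrt{d(m+d)}$. With probability at least $1-\exp(-d)$, every certified $u$ satisfies $\nabla^2\hat Q_u\succeq\frac12\Lambda I$ and*

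$$\|b-\beta^*\|\le\frac{2\|\nabla\hat Q_u(b)\|}\Lambda+C\Big(\sqrt{\frac d\Lambda}+\frac{\sqrt{dm}}\Lambda\Big)\qquad\text{for all }b\in\mathbb R^p.$$

### 3.2 Algorithm Design

If $u$ is not certified, the failed test supplies a direction in which to move.

> **Algorithm 1.** Start from any unit vector $u$ and repeat the following at most $T$ times.
>
> 1. If $u$ is certified, return $\hat\beta=\arg\min_b\hat Q_u(b)$.
> 2. Otherwise find a unit vector $v$ with $v^\top\hat H(u)v<\frac12\hat F(u)$.
> 3. Put $h=\sqrt{\hat F(u)/(4N)}$. Draw $\varsigma\in\{-1,1\}$ with probability proportional to $\|u+\varsigma hv\|^4$.
> 4. Replace $u$ by $(u+\varsigma hv)/\|u+\varsigma hv\|$.
>
> Return $0$ if an operation is undefined or no direction is certified.

Each round, including the final linear system, takes $O(Np^2+p^3)$ arithmetic operations. The algorithm does not use $\Lambda$, $\lambda$ or $w$.

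**Theorem 2 (Main result).** *Under the assumptions of Theorem 1, let $\kappa=N/\Lambda$. With probability at least $1-\exp(-d)-2\kappa\exp\{-T/(20\kappa)\}$, the output of Algorithm 1 satisfies*

$$\|\hat\beta-\beta^*\|\le C\Big(\sqrt{\frac d\Lambda}+\frac{\sqrt{dm}}\Lambda\Big).\tag{7}$$

Since $\kappa\le N$, the running time is polynomial throughout the range of the theorem.

When a few informative environments are hidden among very many uninformative ones, the second term of (7) can be large. A projection onto a Causal Dantzig constraint set (Rothenhäusler et al., 2019) covers this case. Let $n=\min_en_e$, $x=(d+\log m)/n$ and $\epsilon_n=C_2(\sqrt x+x)$, with $C_2$ a large absolute constant. Let $\tilde\beta$ be the Euclidean projection of $\hat\beta$ onto the convex set

$$\mathcal C=\Big\{b:\max_{e,f}\|\hat g_e^1(b)-\hat g_f^1(b)\|\le2\epsilon_n\Big\},$$

with $\tilde\beta=\hat\beta$ if this set is empty.

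**Proposition 3.** *Assume (4) and Condition 1. With probability at least $1-\exp(-d)$, we have $\|\tilde\beta-\beta^*\|\le\|\hat\beta-\beta^*\|$. If (1) holds with $\lambda\ge4\epsilon_n$, then on the same event*

$$\|\tilde\beta-\beta^*\|\le C\sqrt{\frac{d+\log m}{n\lambda^2}}.$$

The guarantee (2) is informative only for $t>\log(2m)$. Taking $d=\lceil p+t\rceil$ therefore gives the square of its last term, up to a constant.

### 3.3 Proof Sketch

**Step 1: An auxiliary quartic.** The error in $\hat H(u)$ can exceed $\Lambda$ in strongly heterogeneous directions. We therefore compare $\hat H$ with the Hessian of a random quartic $\tilde F$, which consists of $F$ and all terms linear in the sampling noise. The remaining terms are uniformly $O(\rho)$.

**Step 2: The linear terms.** These terms are indexed by the image of a quadratic map in $O(p)$ variables. A sign-pattern bound controls the entropy of this image independently of its conditioning. This is what removes logarithmic factors.

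**Step 3: Descent.** Although $\tilde F$ is unobserved, every uncertified round decreases it geometrically in expectation. It stays above $0.99\Lambda$ on the sphere, so the algorithm must stop.

## 4 Minimax Optimality

### 4.1 Lower Bounds under the Dominance Condition

Take $n_e=n$ for all $e$. Let $\mathcal P(\Lambda_0)$ consist of the models that satisfy (4), Condition 1, and (1) with

$$\frac{n\lambda^2}{\sum_e(w_e-1/m)^2}\ge\Lambda_0.$$

By Proposition 1, these models have $\Lambda\ge\Lambda_0$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) For all $p,n\ge1$, $m\ge2$ and $0<\Lambda_0\le cN$,*

$$\inf_{\hat b}\sup_{\mathcal P(\Lambda_0)}\mathbb P\left(\|\hat b-\beta^*\|\ge c\min\Big\{1,\sqrt{\frac p{\Lambda_0}}+\frac{\sqrt{pm}}{\Lambda_0}\Big\}\right)\ge\frac14.$$

*(b) Suppose instead that each environment supplies one observation. For every estimator, some model satisfying (4), the tail bound of Condition 1, and (1) with $\lambda\ge c$ has $\mathbb P(\|\hat b-\beta^*\|\ge1/2)\ge1/2-2/m$.*

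Take $d=p+2$ in Theorem 2. For $C\sqrt{p(m+p)}\le\Lambda_0\le cN$, the minimax rate is then $\sqrt{p/\Lambda_0}+\sqrt{pm}/\Lambda_0$. This holds both over $\mathcal P(\Lambda_0)$ and over the larger class $\{\Lambda\ge\Lambda_0\}$. Below this range, the minimax error is bounded away from zero.

### 4.2 Comparison to Existing Methods

Gradient matching identifies $\beta^*$ when $\sum_e(\Sigma_e-\bar\Sigma)^2\succ0$. This rank condition is weaker than $\Lambda>0$, so one might hope to derive (7) from it with a suitably debiased Causal Dantzig. No estimator can do so.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $p\ge C$, $n_e=n$ and $p\le m\le cp^2/n^2$. For every estimator $\hat b$, there is a Gaussian model satisfying (4), Condition 1 and*

$$\frac1m\sum_e(\Sigma_e-\bar\Sigma)^2\succeq cI$$

*in which $\mathbb P(\|\hat b-\beta^*\|\ge1/5)\ge1/5$.*

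With two observations per environment, a well-conditioned system of gradient equations can thus require order $p^2$ environments. When $\Lambda\gtrsim m$, Theorem 2 gives error $O(\sqrt{p/m})$ as soon as $m\gtrsim p$.

## 5 Conclusion

Under additive interventions, the minimax accuracy of causal invariance learning is determined by the dimension, the number of environments and the total heterogeneity. It can be attained in polynomial time, and two observations per environment are necessary and sufficient.

The results have three limitations. The algorithm needs an upper bound on the sub-Gaussian scale. Models with $\Lambda=0$ are not covered. Finally, Theorem 3 uses non-Gaussian interventions that are uncorrelated with the systematic noise but dependent on it, as (4) permits. We do not determine the minimax rate over the smaller class of Gaussian models.

## Appendix A: Proofs of Main Results

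### A.1 Preparation

Let $S_e=\mathbb E[Z^eZ^{e\top}]$ and $\bar S=N^{-1}\sum_en_eS_e$, and let $\hat S_e^k$ be the empirical version of $S_e$ in fold $k$. Identify $\mathbb R^p$ with the first $p$ coordinates of $\mathbb R^{p+1}$, and let $o$ be the last coordinate vector. Define vectors in $\mathbb R^m$ by

$$\begin{aligned}\alpha_e(x,y)&=\sqrt{n_e}\,x^\top(S_e-\bar S)y,\\\xi_e^k(x,y)&=\sqrt{n_e}\,x^\top(\hat S_e^k-S_e)y,\\\zeta_e^k(u,y)&=\sqrt{n_e}\,\big(\chi_e^k\,u^\top\hat S_e^ky-u^\top S_ey\big).\end{aligned}$$

Then $F(u)=\|\alpha(u,u)\|^2$. By Lemma 1, $\alpha(v,o)=0$ for all $v\in\mathbb R^p$.

Let $s_e=\sqrt{n_e/N}$ and $\Pi=I-ss^\top$. We have $\Pi\alpha=\alpha$, and $\langle x_e,y_e\rangle_{\mathcal E}$ is the inner product of $\Pi(\sqrt{n_e}x_e)_e$ and $\Pi(\sqrt{n_e}y_e)_e$. The next lemma is proved in Appendix B.

**Lemma 2.** *Assume Condition 1 and $N\ge d$. With probability at least $1-\exp(-d)$, the following hold for $\{k,k'\}=\{1,2\}$, all unit $u\in\mathbb R^p$ and all unit $x,y,z,z'\in\mathbb R^{p+1}$:*

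*(a) $|\alpha(x,y)^\top\xi^k(z,z')|\le C(\sqrt d\,\|\alpha(x,y)\|+\rho)$;*

*(b) $|\alpha(x,y)^\top\{\xi^k(u,z)-\zeta^k(u,z)\}|\le C\rho$;*

*(c) $|\zeta^k(u,u)^\top\Pi\xi^{k'}(x,y)|+|\zeta^1(u,x)^\top\Pi\zeta^2(u,y)|\le C\rho$.*

In Theorems 1 and 2 we have $N\ge\Lambda\ge d$, and we work on this event. Define the four-linear form

$$W(x,y;z,z')=\alpha(x,y)^\top\alpha(z,z')+\xi^1(x,y)^\top\alpha(z,z')+\alpha(x,y)^\top\xi^2(z,z').$$

It is symmetric within each pair of arguments. Expanding the inner products and applying (b) and (c) gives, for unit vectors,

$$\begin{aligned}\langle\chi_e^1u^\top\hat S_e^1u,\ x^\top\hat S_e^2y\rangle_{\mathcal E}&=W(u,u;x,y)+O(\rho),\\\langle x^\top\hat S_e^1y,\ \chi_e^2u^\top\hat S_e^2u\rangle_{\mathcal E}&=W(x,y;u,u)+O(\rho),\\\langle\chi_e^1u^\top\hat S_e^1x,\ \chi_e^2u^\top\hat S_e^2y\rangle_{\mathcal E}&=W(u,x;u,y)+O(\rho).\end{aligned}\tag{8}$$

Put $\tilde F(u)=W(u,u;u,u)$. By (a) and (8), both $\tilde F(u)$ and $\hat F(u)$ are within $C(\sqrt{dF(u)}+\rho)$ of $F(u)$. Since $F(u)\ge C_1\rho\ge C_1d$, a large $C_1$ gives

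$$\tilde F(u),\ \hat F(u)\in[0.99F(u),\,1.01F(u)]\qquad\text{for all unit }u.\tag{9}$$

With $z=(b-\beta^*)-o$, we have $\hat R_e^k(b)=z^\top\hat S_e^kz$ and $u^\top\hat g_e^k(b)=u^\top\hat S_e^kz$. Hence (8) also gives, for unit $u,v\in\mathbb R^p$,

$$\begin{aligned}v^\top\hat H(u)v&=\tilde H(u,v)+O(\rho),\\\tilde H(u,v)&:=\tfrac12W(u,u;v,v)+\tfrac12W(v,v;u,u)+2W(u,v;u,v).\end{aligned}\tag{10}$$

### A.2 Proofs of Lemma 1 and Propositions 1 and 2

*Lemma 1.* Jointly in distribution, $\varepsilon^e$ is the first coordinate of $\eta$ and $X^e$ is a fixed linear function of $\eta+(0,\delta^e)$. The first claim follows from $\mathbb E[\eta\delta^{e\top}]=0$. For the converse, take $B_{YX}=0$, $B_{XX}=0$, $\eta=(\varepsilon^e,\omega\varepsilon^e/\sigma^2)$ and $\delta^e=X^e-\omega\varepsilon^e/\sigma^2$. ∎

*Proposition 1.* Part (a) follows from (5), the homogeneity of $F$ and the compactness of the sphere.

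For (b), the numbers $w_e-1/m$ sum to zero. For unit $u$, the Cauchy–Schwarz inequality gives

$$\lambda\le\sum_e(w_e-1/m)\,u^\top(\Sigma_e-\bar\Sigma)u\le\Big\{\sum_e\frac{(w_e-1/m)^2}{n_e}\Big\}^{1/2}F(u)^{1/2}.$$

The second inequality in (b) follows from $\sum_e(w_e-1/m)^2\le1$.

For (c), take $p=2$, $m=3$ and $X^e\sim\mathcal N(0,I+a_ea_e^\top)$, with independent standard normal outcome noise. Here $a_e$ is the unit vector at angle $e\pi/3$. The matrix in (1) has trace zero, so (1) fails. For a unit vector $u$ at angle $\vartheta$, we have $u^\top\Sigma_eu=\frac32+\frac12\cos(2\vartheta-2e\pi/3)$. This is never constant in $e$, so $\Lambda>0$. ∎

*Proposition 2.* For unit $u,v$,

$$\frac12\sum_\pm\|u\pm hv\|^4=(1+h^2)^2+4h^2(u^\top v)^2\ge1+2h^2.\tag{11}$$

Local minimality and homogeneity give $F(u\pm hv)\ge F(u)\|u\pm hv\|^4$ for small $h$. Averaging over the sign yields

$$F(u)+2h^2v^\top H(u)v+h^4F(v)\ge(1+2h^2)F(u).$$

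Subtract $F(u)$, divide by $2h^2$ and let $h\to0$. ∎

### A.3 Proof of Theorem 1

Fix a certified $u$. Write $\hat Q_u(b)=z^\top Mz$, where $z=(b-\beta^*)-o$ and $M$ is symmetric. For a unit vector $v\in\mathbb R^p$, put $D=\|\alpha(u,v)\|^2$ and $G=F(u)+D\ge\Lambda$.

**Step 1: Curvature.** By (8) and Lemma 2(a),

$$\tfrac12v^\top(\nabla^2\hat D_u)v\ge D-C\sqrt{dD}-C\rho\ge D/2-C\rho.$$

Certification and (9) then give, for large $C_1$,

$$v^\top Mv\ge\tfrac12\hat F(u)+D/2-C\rho\ge G/4.$$

In particular, $\nabla^2\hat Q_u\succeq\frac12\Lambda I$.

**Step 2: Gradient at $\beta^*$.** By (8),

$$v^\top Mo=\tfrac12\{W(u,u;v,o)+W(v,o;u,u)\}+\tfrac32\{W(u,v;u,o)+W(u,o;u,v)\}+O(\rho).$$

Since $\alpha(v,o)=\alpha(u,o)=0$, each of the four terms is an inner product of $\alpha(u,u)$ or $\alpha(u,v)$ with a vector $\xi^k$. Lemma 2(a) gives $|v^\top Mo|\le C(\sqrt{dG}+\rho)$.

**Step 3: Error bound.** For $b\ne\beta^*$, take $v=(b-\beta^*)/\|b-\beta^*\|$. Then

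$$\tfrac12v^\top\nabla\hat Q_u(b)=\|b-\beta^*\|\,v^\top Mv-v^\top Mo.$$

Steps 1 and 2 imply

$$\|b-\beta^*\|\le\frac{2\|\nabla\hat Q_u(b)\|}G+C\Big(\sqrt{\frac dG}+\frac\rho G\Big).$$

The theorem follows from $G\ge\Lambda\ge d$ and $\rho\le d+\sqrt{dm}$. ∎

### A.4 Proof of Theorem 2

Condition on data in the event of Lemma 2, and consider a round in which $u$ is not certified. By (9) and $\Lambda\le F\le N$ on the sphere,

$$\frac1{5\kappa}\le h^2\le\frac12,\qquad h^2\tilde F(v)\le0.3\,\tilde F(u).$$

In particular, the update is well defined. The choice of $v$, together with (9) and (10), gives $\tilde H(u,v)\le0.6\,\tilde F(u)$ for large $C_1$. By multilinearity,

$$\frac12\sum_\pm\tilde F(u\pm hv)=\tilde F(u)+2h^2\tilde H(u,v)+h^4\tilde F(v)\le(1+1.5h^2)\tilde F(u).$$

Let $u_+$ be the next iterate. Because $\tilde F$ is homogeneous of degree four, the sign probabilities cancel the normalization. Using (11),

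$$\mathbb E_\varsigma\tilde F(u_+)=\frac{\sum_\pm\tilde F(u\pm hv)}{\sum_\pm\|u\pm hv\|^4}\le\frac{1+1.5h^2}{1+2h^2}\tilde F(u)\le\Big(1-\frac1{20\kappa}\Big)\tilde F(u).$$

Let $A_T$ be the event that the first $T$ tests fail, and let $u_T$ be the resulting iterate. Since $\tilde F$ is positive on the sphere, iteration gives

$$0.99\Lambda\,\mathbb P(A_T)\le\mathbb E[\tilde F(u_T)\mathbf 1_{A_T}]\le1.01N\exp\{-T/(20\kappa)\}.$$

Outside $A_T$, the algorithm minimizes $\hat Q_u$ for a certified $u$. Theorem 1 applies with zero gradient. ∎

### A.5 Proof of Proposition 3

Inequality (14) below, sphere nets and a union bound over $e$ give $\max_e\|\hat S_e^1-S_e\|\le\epsilon_n$ with probability at least $1-\exp(-d)$. On this event, $\|\hat g_e^1(\beta^*)+\omega\|\le\epsilon_n$ for every $e$. Thus $\beta^*\in\mathcal C$, and projection cannot increase the error.

Suppose that (1) holds with $\lambda\ge4\epsilon_n$. The affine map $b\mapsto\sum_e(w_e-1/m)\hat g_e^1(b)$ has a symmetric linear part that is at least $(\lambda-2\epsilon_n)I\succeq\frac12\lambda I$. It is a convex combination of the differences $\hat g_e^1-\hat g_f^1$, so its norm on $\mathcal C$ is at most $2\epsilon_n$. Hence $\|b-\beta^*\|\le8\epsilon_n/\lambda$ for all $b\in\mathcal C$. Finally, $\lambda\le1$ forces $x\le1$, so $\epsilon_n\le2C_2\sqrt x$. ∎

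### A.6 Proof of Theorem 3

Write $\mathrm{Hel}^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$. This quantity is jointly convex and subadditive over products, and $\mathrm{Hel}$ bounds total variation.

We use Assouad's argument (Tsybakov, 2009, Theorem 2.12) in the following form. Let $\beta$ be uniform on $\{\pm r/\sqrt p\}^p$, and suppose that the data laws at neighboring vertices have total variation at most $1/5$. Each sign is then misestimated with probability at least $2/5$. So at least $p/5$ signs are wrong with probability at least $1/4$, and every estimator satisfies

$$\mathbb P(\|\hat b-\beta\|\ge r/\sqrt5)\ge1/4.\tag{12}$$

**Step 1: Construction.** Let $\|\beta\|=r\le1/2$. Define three laws of $(X,Y)$.

- Under $P_0$, $X$ is $0$ or $\mathcal N(0,I)$ with equal probabilities, and $Y\sim\mathcal N(0,1)$ is independent of $X$.
- Under $P_\beta^+$, $X\sim\mathcal N(0,(I+2\beta\beta^\top)^{-1})$, and $Y-\beta^\top X\sim\mathcal N(0,1/2)$ is independent of $X$.
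- Under $P^-$, $X=0$ and $Y\sim\mathcal N(0,1/2)$.

The density of $\frac12(P_\beta^+-P^-)$ with respect to $P_0$ is

$$\psi_\beta(x,y)=\begin{cases}\sqrt{2+4r^2}\,\exp\{-(y-2\beta^\top x)^2/2\},&x\ne0,\\-\sqrt2\,\exp(-y^2/2),&x=0.\end{cases}$$

It has mean zero under $P_0$, and $|\psi_\beta|\le2$. If $\|\beta'\|=r$, then $\|\psi_\beta-\psi_{\beta'}\|_{L^2(P_0)}\le4\|\beta-\beta'\|$.

Give environment $e$ the law $(1+a\varsigma_e\psi_\beta)P_0$, where $0<a\le1/4$ and $\varsigma_e\in\{-1,0,1\}$. Under both $P_\beta^+$ and $P^-$, the residual $Y-\beta^\top X$ is $\mathcal N(0,1/2)$ and uncorrelated with $X$. Its law and its cross-moment with $X$ are therefore the same in every environment. By Lemma 1, this is a model (4) with $\beta^*=\beta$. Moreover,

$$\Sigma_e=\tfrac12I+\tfrac12a\varsigma_e(I+2\beta\beta^\top)^{-1},\qquad(I+2\beta\beta^\top)^{-1}\succeq\tfrac23I.\tag{13}$$

All densities are at most $3/2$. Dividing the data by an absolute constant $K_0$ thus ensures Condition 1.

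Pair the environments, and give each pair the signs $(1,-1)$ or $(-1,1)$, independently and uniformly. An unpaired environment gets sign $0$. With $w_e=(1+\varsigma_e)/m$, (13) shows that after rescaling

$$\frac{n\lambda^2}{\sum_e(w_e-1/m)^2}\ge\frac{Na^2}{18K_0^4}.$$

Choose $a^2=18K_0^4\Lambda_0/N$, which is at most $1/16$ for small $c$. Every choice of signs then gives a member of $\mathcal P(\Lambda_0)$.

**Step 2: Distance between mixtures.** A pair has $k=4n$ observations. Averaged over its sign, their density with respect to $P_0^{\otimes k}$ is

$$q_\beta=\frac12\sum_{\varsigma=\pm1}\prod_{i=1}^k\{1+\varsigma a\iota_i\psi_\beta(x_i,y_i)\},$$

where $\iota_i=\pm1$ records the member of the pair. Each factor is at least $1/2$. Convexity and subadditivity give

$$\mathrm{Hel}^2(q_\beta,q_{\beta'})\le Cka^2\|\beta-\beta'\|^2.$$

Suppose now that $ka^2\le1$. The arithmetic–geometric mean inequality gives $q_\beta\ge(1-4a^2)^{k/2}\ge\exp(-4)$. In the expansion of $q_\beta-q_{\beta'}$ over subsets of $[k]$, only nonempty subsets of even size remain. Terms from distinct subsets are orthogonal, because $\psi_\beta$ and $\psi_{\beta'}$ are centered. Telescoping gives

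$$\|\psi_\beta^{\otimes j}-\psi_{\beta'}^{\otimes j}\|_{L^2}\le j2^{j-1}\|\psi_\beta-\psi_{\beta'}\|_{L^2}.$$

Consequently,

$$\mathrm{Hel}^2(q_\beta,q_{\beta'})\le C\sum_{j\ge2}\frac{(ka^2)^j}{j!}j^24^j\|\beta-\beta'\|^2\le C(ka^2)^2\|\beta-\beta'\|^2.$$

**Step 3: Conclusion.** Neighboring vertices have $\|\beta-\beta'\|^2=4r^2/p$. Summing over pairs, the squared Hellinger distance between their data laws is at most

$$C\min\{\Lambda_0,\Lambda_0^2/m\}\,r^2/p.$$

This is at most $1/25$ when $r$ is a small multiple of $\min\{1,\sqrt{p/\Lambda_0}+\sqrt{pm}/\Lambda_0\}$. Now (12) proves (a).

For (b), take $a=1/4$, independent uniform signs $\varsigma_e$, and $\beta=\pm(1/2,0,\dots,0)$ with equal probabilities. After averaging over the signs, the data have law $P_0^{\otimes m}$ for both values of $\beta$. Every estimator therefore errs by at least $1/2$ with probability at least $1/2$.

By Markov's inequality, the average sign satisfies $\bar\varsigma^2\le1/2$ with probability at least $1-2/m$. In that case, (13) gives (1) with $w_e=1/m+(\varsigma_e-\bar\varsigma)/(2m)$ and $\lambda=1/(48K_0^2)$. Discarding the remaining sign vectors proves (b). ∎

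### A.7 Proof of Theorem 4

**Step 1: Construction.** Let $\nu=16p$ and $k=2n$; for small $c$ we have $k\le p$. Put $\Omega_e=G_e^\top G_e/\nu$ and $\Psi_e=\Omega_e^{-1}$, where the $G_e$ are independent $\nu\times p$ standard Gaussian matrices. The inverse Wishart moments (von Rosen, 1988) are $\mathbb E\Psi=\nu I/(\nu-p-1)$ and

$$\operatorname{Cov}(\Psi_{ij},\Psi_{ab})=\nu^2\,\frac{2I_{ij}I_{ab}+(\nu-p-1)(I_{ia}I_{jb}+I_{ib}I_{ja})}{(\nu-p)(\nu-p-1)^2(\nu-p-3)}.$$

Hence $t_*:=\mathbb E\operatorname{tr}\Psi\le Cp$, $\mathbb E\operatorname{tr}\Psi^2\le Cp$ and $\operatorname{Var}(\operatorname{tr}\Psi)\le C$. Put $c_*=(\nu+k)/(\nu+t_*)$, which lies between two positive absolute constants.

For $\|\beta\|=1/2$, let $\theta=(-\beta,1)/\sqrt{5/4}$, and let the columns of $U$ be an orthonormal basis of $\theta^\perp$. In environment $e$, set $(X,Y)=Ux+\theta y$, with independent $x\sim\mathcal N(0,\Psi_e)$ and $y\sim\mathcal N(0,1/c_*)$. The residual is $\sqrt{5/4}\,y$, so Lemma 1 gives a model (4) with $\beta^*=\beta$.

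**Step 2: Membership in the class.** The singular values of $G_e$ lie within $\sqrt\nu\pm(\sqrt p+t)$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001). Thus $\frac49I\preceq\Psi_e\preceq4I$ except with probability $2\exp(-p/2)$.

Let $M_j=(\Psi_{2j-1}-\Psi_{2j})^2$ if both matrices obey these bounds, and $M_j=0$ otherwise. Then $0\preceq M_j\preceq16I$. By rotation invariance, $\mathbb EM_j$ is a multiple of $I$.

When the bounds hold, $\|\Psi_1-\Psi_2\|_F\ge(4/9)^2\|\Omega_1-\Omega_2\|_F$. Also $\mathbb E\|\Omega_1-\Omega_2\|_F^2=2p(p+1)/\nu\ge p/8$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Cp^2\exp(-p/4)$ to this expectation. Hence $\mathbb EM_j\succeq cI$ for large $p$.

Put $\mu=\lambda_{\min}(\sum_j\mathbb EM_j)\ge cm$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $\sum_jM_j\succeq\frac12\mu I$ except with probability $p\exp(-\mu/128)$. Furthermore,

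$$\sum_jM_j\preceq2\sum_e(\Psi_e-\bar\Psi)^2,\qquad\Sigma_e-\bar\Sigma=U_0(\Psi_e-\bar\Psi)U_0^\top,$$

where $U_0$ consists of the first $p$ rows of $U$ and satisfies $U_0U_0^\top\succeq\frac45I$. Since $p\le m\le p^2$, all the exceptional probabilities sum to at most $1/20$ for large $p$. Outside them, the model belongs to the stated class after division of the data by an absolute constant.

**Step 3: Information.** Stack the $k$ observations of one environment in a matrix $\mathbf z$, and put $\mathbf x=\mathbf zU$ and $\mathbf y=\mathbf z\theta$. Integrating out $\Omega_e$ gives, up to a constant independent of $\theta$, the log-density

$$-\frac{\nu+k}2\log\det(\nu I+\mathbf z\mathbf z^\top-\mathbf y\mathbf y^\top)-\frac{c_*}2\|\mathbf y\|^2.$$

Its derivative in $\theta$ along a unit tangent vector $Uv$ is

$$c_*\,\mathbf y^\top(t_*I-\mathbf x\mathbf x^\top)(\nu I+\mathbf x\mathbf x^\top)^{-1}\mathbf xv.$$

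Here $\mathbf y$ is independent of $\mathbf x$, the law of $\mathbf x$ is invariant under right rotations, and $\|(\nu I+\mathbf x\mathbf x^\top)^{-1}\mathbf x\|^2\le1/(4\nu)$. The Fisher information in this direction is therefore at most

$$\frac{c_*}{4\nu p}\mathbb E\|\mathbf x\mathbf x^\top-t_*I\|_F^2=\frac{c_*}{4\nu p}\big\{k(k+1)\mathbb E\operatorname{tr}\Psi^2+k\operatorname{Var}(\operatorname{tr}\Psi)\big\}\le\frac{Ck^2}p.$$

Integrate the derivative of the square-root density along a great circle, and sum over environments. The squared Hellinger distance between neighboring vertices of the cube with $r=1/2$ is then at most $Cmk^2/p^2$. This is at most $1/25$ for small $c$. Apply (12) and subtract the probability $1/20$ from Step 2. ∎

## Appendix B: Proofs of Technical Lemmas

### B.1 Covering and Chaining

We use Warren's bound (1968, Theorem 3): if $k\ge q$, then $k$ real polynomials of degree at most two in $q$ variables realize at most $(22k/q)^q$ sign vectors in $\{-1,1\}^k$. The next proof combines it with the random separation argument of Dudley (1978).

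**Lemma 3.** *Let $\alpha:\mathbb R^q\to\mathbb R^m$ have polynomial coordinates of degree at most two. Let $\Theta$ be a subset of the unit ball that is contained in $\{t\alpha(x):t\ge0,\ x\in\mathbb R^q\}$. For $0<\epsilon\le1$, $\Theta$ contains an $\epsilon$-net of size at most $(C/\epsilon)^{2q+1}$.*

*Proof.* Consider $M$ unit vectors of the form $\alpha(x)/\|\alpha(x)\|$ with pairwise distances at least $\epsilon$. We show that $M\le(C/\epsilon)^{2q}$, and may assume $\log M\ge q$.

A uniformly random hyperplane through the origin separates any given pair with probability at least $\epsilon/\pi$. By a union bound, some $k=\lceil2\pi\epsilon^{-1}\log M\rceil$ hyperplanes separate all pairs and contain none of the vectors. Warren's bound shows that $y=M^{1/q}$ satisfies

$$y\le22k/q\le C\epsilon^{-1}\log y\le C\epsilon^{-1}\sqrt y.$$

This proves the packing bound. Discretizing the radius adds a factor $C/\epsilon$. Moving the centers into $\Theta$ changes only the constant. ∎

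Put $j_0=\lceil\log_2(1+m/d)\rceil$. Then $2^{-j_0}\le d/(m+d)$ and $j_0+1\le C\ell$.

**Lemma 4.** *Let a subset $\Theta$ of a Euclidean space contain $2^{-j}$-nets $\Theta_j$ with $\log|\Theta_j|\le Cd(j+1)$ for all $j\ge0$. Suppose that, for all $\theta,\theta'\in\Theta$ and $t>0$, each of*

$$|U_\theta|\le A\sqrt t+Bt,\qquad|U_\theta-U_{\theta'}|\le A\|\theta-\theta'\|\sqrt t+Bt$$

*fails with probability at most $2\exp(-t)$. Then, with probability at least $1-\exp(-20d)$,*

$$\max_{\theta\in\Theta_{j_0}}|U_\theta|\le C(A\sqrt d+Bd\ell^2).$$

*Proof.* Link each point of $\Theta_j$ to a nearest point of $\Theta_{j-1}$. Apply the hypotheses to $\Theta_0$ and to the links at level $j$, with $t_j=C'd(j+1)$ and $C'$ large. A union bound gives the stated probability. Along every chain, the total is at most $\sum_{j\le j_0}(2^{1-j}A\sqrt{t_j}+Bt_j)$. ∎

### B.2 Proof of Lemma 2

Vector arguments are unit vectors, and we omit the fold index in statements that hold for each fold. For $a\in\mathbb R^m$ and $J\subseteq[m]$, put $\|a\|_*=\max_e|a_e|/\sqrt{n_e}$ and $n_J=\sum_{e\in J}n_e$. Since $0\preceq S_e\preceq I$, we have $\|\alpha(x,y)\|_*\le1$.

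The variables $(x^\top Z^e)(y^\top Z^e)$ have uniformly bounded sub-exponential norms. For fixed $a,x,y$, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) gives

$$\mathbb P\big\{|a^\top\xi(x,y)|>C(\sqrt t\,\|a\|+t\|a\|_*)\big\}\le2\exp(-t).\tag{14}$$

We also use a $1/4$-net of the unit sphere of $\mathbb R^{p+1}$ of size at most $9^{p+1}$. The norm of a bilinear form is at most twice its maximum absolute value on pairs of net points.

**Step 1: Subsets of environments.** Put $\Gamma_j=d+j\log(3m/j)$ for $j\in[m]$. Then $d+j\le\Gamma_j\le2\ell(d+j)$.

For $|J|=j$, the unit ball of the norm $\sqrt{\Gamma_j}\|a\|+\Gamma_j\|a\|_*$ on $\mathbb R^J$ has a $1/2$-net, in that norm, of size at most $5^j$. There are at most $(3m/j)^j$ such sets $J$. Apply (14) with $t=C\Gamma_j$ on these nets and the sphere nets, and sum over $j$. With probability at least $1-\frac14\exp(-d)$, for both folds and all nonempty $J$ and all $a,x,y$,

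$$\sum_{e\in J}|a_e\xi_e(x,y)|\le C\big(\sqrt{\Gamma_{|J|}}\,\|a_J\|+\Gamma_{|J|}\|a_J\|_*\big).\tag{15}$$

The absolute values are obtained by choosing the signs of $a$.

Take $a_e=\min\{|\xi_e|,\sqrt{n_e}\}$. Then $\|a_J\|_*\le1$, and $\|a_J\|^2$ is at most the left side of (15). It follows that

$$\sum_{e\in J}\min\{\xi_e(x,y)^2,\sqrt{n_e}\,|\xi_e(x,y)|\}\le C\Gamma_{|J|}.\tag{16}$$

Each summand is at least $\sqrt{n_e}|\xi_e|-n_e$ and at least $|\xi_e|-1$. Hence

$$\sum_{e\in J}n_e|x^\top\hat S_ey|\le2n_J+C\Gamma_{|J|},\qquad\|\xi(x,y)\|_1\le C(m+d).\tag{17}$$

Let $L=C_3\ell$ and $K(x,y)=\{e:|\xi_e(x,y)|>L\}$. If this set had $d$ elements, (16) would give $dL\le Cd\ell$. So $|K(x,y)|<d$ for large $C_3$.

**Step 2: The effect of the indicators.** Let $J(u)=\{e:u^\top\hat S_eu>\tau\}$. By (17), $\tau n_{J(u)}\le C\ell(n_{J(u)}+d)$, with $C$ independent of $C_0$. For $C_0\ge2C$, this and (17) give

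$$|J(u)|\le n_{J(u)}\le d,\qquad\sum_e\sqrt{n_e}\,|\xi_e(u,y)-\zeta_e(u,y)|\le Cd\ell.\tag{18}$$

Since $\|\alpha\|_*\le1$, this proves (b).

We next show that

$$\sum_{e\in J}\zeta_e(u,y)^2\le Cd\ell^2\qquad\text{whenever }|J|\le4d.\tag{19}$$

Split $J$ into three parts.

- On $J\cap J(u)$ we have $\zeta_e^2\le n_e$, for a total of at most $d$.
- The other indices with $|\xi_e(u,y)|\le\sqrt{n_e}$ contribute at most $Cd\ell$, by (16).
- The remaining set $J_1$ has $n_{J_1}\le Cd\ell$, again by (16). On $J_1$, the Cauchy–Schwarz inequality gives $\zeta_e^2\le2n_e+2\tau n_e\,y^\top\hat S_ey$. By (17), the total is at most $Cd\ell^2$.

This proves (19).

**Step 3: Proof of (a).** Let

$$\Theta=\Big\{\frac{\alpha(x,y)}{\max\{\|\alpha(x,y)\|,\sqrt{m+d}\}}:\|x\|=\|y\|=1\Big\}.$$

Its elements satisfy $\|a\|\le1$ and $\|a\|_*\le(m+d)^{-1/2}$. Lemma 3, with $q=2(p+1)\le4d$, supplies the nets required in Lemma 4. For fixed $z,z'$, (14) verifies the hypotheses of Lemma 4 for $U_a=a^\top\xi(z,z')$, with $A=C$ and $B=C(m+d)^{-1/2}$.

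Take a union bound over the two folds and the at most $9^{4d}$ pairs in the sphere net. With probability at least $1-\frac14\exp(-d)$,

$$|a^\top\xi(z,z')|\le C\big(\sqrt d+d\ell^2/\sqrt{m+d}\big)\le C\sqrt d$$

for all $a\in\Theta_{j_0}$ and all unit $z,z'$.

Any $a\in\Theta$ differs from a point of $\Theta_{j_0}$ by a vector $r$ with $\|r\|\le d/(m+d)$ and $\|r\|_*\le2(m+d)^{-1/2}$. Use $|\xi_e|\le L$ outside $K(z,z')$, and (15) on $K(z,z')$. This gives

$$|r^\top\xi(z,z')|\le\frac{L\sqrt m\,d}{m+d}+C\Big(\frac{d\sqrt{d\ell}}{m+d}+\frac{d\ell}{\sqrt{m+d}}\Big)\le C\sqrt d.$$

Multiplying by $\max\{\|\alpha(x,y)\|,\sqrt{m+d}\}$ proves (a).

**Step 4: Truncated products.** Let $\phi(t)=\max\{-L,\min\{t,L\}\}$. For a quadruple $\theta=(x,y,z,z')$ of unit vectors, put

$$f_e(\theta)=\phi(\xi_e^1(x,y))\,\phi(\xi_e^2(z,z')).$$

By (14), each coordinate $\xi_e^k$ has bounded variance and a uniformly sub-exponential tail. Bilinearity, independence of the folds and the Lipschitz property of $\phi$ give

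$$|f_e|\le L^2,\qquad\mathbb Ef_e(\theta)^2\le C,\qquad\mathbb E\{f_e(\theta)-f_e(\theta')\}^2\le C\|\theta-\theta'\|^2.$$

For independent centered variables bounded by $B_0$ with total variance at most $V_0$, Bernstein's inequality bounds the absolute sum by $C(\sqrt{V_0t}+B_0t)$ except with probability $2\exp(-t)$ (Vershynin, 2018, Theorem 2.8.4). Thus Lemma 4 applies to $U_\theta=\sum_e(f_e-\mathbb Ef_e)$, with $A=C\sqrt m$, $B=CL^2$ and the usual volumetric nets. With probability at least $1-\exp(-20d)$, its absolute value on the finest net is at most $C(\sqrt{md}+d\ell^4)\le C\rho$.

Since $\xi_e^k$ is centered,

$$|\mathbb E\phi(\xi_e^k)|\le\mathbb E(|\xi_e^k|-L)_+\le C\exp(-cL)\le Cd/(m+d)$$

for large $C_3$. Hence $|\sum_e\mathbb Ef_e|\le Cd$.

If $\|\theta-\theta'\|\le2^{-j_0}$, bilinearity and the second bound in (17) give

$$\sum_e|f_e(\theta)-f_e(\theta')|\le CL(m+d)2^{-j_0}\le Cd\ell.$$

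Combining these bounds,

$$\sup_\theta\Big|\sum_ef_e(\theta)\Big|\le C\rho.\tag{20}$$

**Step 5: Proof of (c).** First omit $\Pi$ from the inner products in (c). In each of them, the $e$-th summand equals the corresponding $f_e(\theta)$ outside a set $J$ of at most $4d$ indices. This set is the union of the two sets $J(u)$ and the two relevant sets $K$. On $J$ we have three bounds.

- The terms $|f_e|$ sum to at most $4dL^2$.
- The terms $|\zeta_e^1(u,x)\zeta_e^2(u,y)|$ sum to at most $Cd\ell^2$, by (19) and the Cauchy–Schwarz inequality.
- The terms $|\zeta_e^k(u,u)\xi_e^{k'}(x,y)|$ sum to at most $Cd\ell^2$, by (15), (19) and $\|\zeta^k(u,u)\|_*\le\tau$.

By (20), both inner products are $O(\rho)$.

It remains to restore $\Pi=I-ss^\top$. We have $\|s\|=1$ and $\|s\|_*=N^{-1/2}\le d^{-1/2}$. By (14) and the sphere nets, with probability at least $1-\frac14\exp(-d)$, we have $|s^\top\xi^k(x,y)|\le C\sqrt d$ for all $k,x,y$. By (18), also $|s^\top\zeta^k(u,y)|\le C\sqrt d\,\ell$. The terms involving $ss^\top$ are therefore at most $Cd\ell^2\le C\rho$, which proves (c).

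The failure probabilities in Steps 1, 3, 4 and 5 sum to at most $\exp(-d)$. ∎
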